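# Minimax estimation of the conditional variance function with strongly mixing errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a regression model on an equally spaced design whose mean and conditional variance (volatility) are unknown Hölder functions with exponents $\gamma$ and $\beta$, the variance being bounded away from zero. The errors are strictly stationary with unknown law, a bounded moment of order $q>2$, and strong mixing coefficients $O(j^{-a})$. For $a>q/(q-2)$, we prove that the minimax mean absolute error for the variance at a point is of exact order

$$n^{-\beta/(2\beta+1)}+n^{-a(q-2)/\{(a+1)q\}}+n^{-2\gamma(a+1)/(2\gamma+a+1)}.$$

In particular, the usual rate $n^{-\beta/(2\beta+1)}$ can survive with fewer than four moments. No estimator that is quadratic in the responses attains that rate uniformly unless $a(1-4/q)\ge1$. Up to the boundary case, this is the moment and mixing condition of Vilar-Fernández and Francisco-Fernández. The optimal estimator, which uses the parameters of the class, combines a robust local fit with differences whose lag grows with their size.

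Key Words: difference-based estimator; heavy tails; heteroscedasticity; minimax rate; strong mixing

AMS Subject Classification: 62G08, 62G20, 62M10

## 1 Introduction

A conditional variance is usually estimated by smoothing squares. Härdle and Tsybakov [11] smoothed squared responses, and Fan and Yao [7] smoothed squared residuals. Vilar-Fernández and Francisco-Fernández [16] studied both methods in a fixed design with strongly mixing errors, and proved asymptotic normality at the rate for independent data. They require more than four moments, and a mixing rate that makes the squared errors short-range dependent. For the residual method they also require the squared error of the fitted mean to be negligible. We ask how far these requirements can be weakened, and what the best rate is beyond that point.

For independent errors with four moments, Wang, Brown, Cai and Levine [18] found the minimax rate $n^{-\beta/(2\beta+1)}+n^{-2\gamma}$. This corrected the rate of Hall and Carroll [9], whose second term was $n^{-2\gamma/(2\gamma+1)}$. See also Brown and Levine [2] and, for random designs, Shen *et al.* [15] and Aronow and Lopatto [1]. Difference-based methods for dependent errors are studied by Hall and Van Keilegom [10], Dahl and Levine [4], Figueroa-López and Levine [8] and Cui *et al.* [3]. We know of no earlier determination of the minimax rate for the variance function over a class of mixing error laws.

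The observations are

$$Y_t=m(x_t)+s(x_t)\varepsilon_t,\qquad x_t=t/n,\quad 1\le t\le n, \tag{1}$$

where $\{\varepsilon_t\}$ is strictly stationary with mean zero, variance one and unknown law. The target is $v=s^2$, which is bounded away from zero. The functions $m$ and $v$ have Hölder exponents $\gamma$ and $\beta$. The errors have a bounded moment of order $q>2$ and mixing coefficients $O(j^{-a})$. Put

$$b=a(1-2/q),\qquad \kappa=b/(a+1).$$

The autocovariances are then $O(j^{-b})$. Our main result is that, for $b>1$, the minimax rate is

$$r_n=\max\left\{n^{-\beta/(2\beta+1)},\ n^{-\kappa},\ n^{-2\gamma(a+1)/(2\gamma+a+1)}\right\}. \tag{2}$$

The second term is the cost of heavy tails. It does not involve $\beta$, because the tails affect only the overall level of $v$. The third is the cost of the unknown mean. It does not involve $q$, and it is governed by $a+1$ rather than by the smaller covariance exponent $b$. Its formal values at $a=0$ and $a=\infty$ are the terms of [9] and [18]. We also prove that quadratic estimators, which include those of [16] and the usual difference-based ones, lose a power of $n$ whenever $\kappa<1/2$ or the mean is sufficiently rough.

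Several ingredients have precedents. Separating shape from level is familiar in long-memory regression (Efromovich [6], Yang [19]). Our shape estimator is a local M-estimator of scale (Huber [12]). The exponent $\kappa$ is the one in Rio's strong law [13], applied to $\varepsilon_t^2$. Lower bounds based on unobserved rare events are standard for heavy tails (Devroye *et al.* [5]). Letting a random mean imitate noise is the device of [18]. The size-dependent lag that attains the third term of (2) appears to be new.

Section 2 defines the estimator, Section 3 states the results, and Section 4 gives examples. The proofs are in the Appendix.

## 2 The estimator

Write $r=r_n$ and $V=n^{-1}\sum_t v(x_t)$. We estimate the shape $v(x)/V$ and the level $V$ separately.

For the shape, let $h=n^{-1/(2\beta+1)}$. For $y\in[0,1]$, let $W_t(y)$, $1\le t<n$, be the weights of the local polynomial fit of degree $\lceil\beta\rceil-1$ with uniform kernel on $|x_t-y|\le h$. With $\psi(z)=1-e^{-z^2}$, set

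$$\hat g(y,w)=\sum_{t<n}W_t(y)\,\psi\{w(Y_{t+1}-Y_t)\}.$$

Let $\hat w(y)$ be the smallest minimizer of $|\hat g(y,w)-c_0|$ over $w\in\mathcal W$. The constant $c_0>0$ and the compact interval $\mathcal W\subset(0,\infty)$ depend only on the class of models, and are given in the proof of Proposition A.2. Then $\hat w(y)$ estimates $1/s(y)$ up to an unknown factor that does not depend on $y$.

For the level, put

$$k=\lceil r^{-1/(a+1)}\rceil,\qquad \tau=r^{-1/(q-2)},\qquad \vartheta=2-4/q .$$

Let $\bar Y_j$ be the mean of the responses in the block $B_j=\{(j-1)k+1,\dots,jk\}$, and let $S_j=k^{-1}\sum_{t\in B_j}(Y_t-\bar Y_j)^2$. The statistic $S_j$ misses the variance of the block mean, which is half the expected squared difference of two independent block means. A short lag leaves a dependence bias in this difference, and a long lag lets the trend in. Large differences are the most sensitive to dependence, but they are rare and can therefore afford a long lag.

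Accordingly, define sizes and lags

$$\lambda_i=2^ik^{-1/2},\qquad l_i=1+\lceil2^{\vartheta i}\rceil,\qquad 0\le i\le I,$$

where $I$ is the first index with $\lambda_I\ge\tau$. Fix an even $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and 0 outside $[-2,2]$. Split the square into the pieces

$$\phi_0(y)=y^2\chi(y/\lambda_0),\qquad \phi_i(y)=y^2\{\chi(y/\lambda_i)-\chi(y/\lambda_{i-1})\},\quad i\ge1.$$

With $J=\lfloor n/k\rfloor-l_I$, the level estimator is

$$\hat V=\frac1J\sum_{j=1}^J\Big\{S_j+\frac12\sum_{i=0}^I\phi_i(\bar Y_j-\bar Y_{j+l_i})\Big\}. \tag{3}$$

The estimator of the volatility function is

$$\hat v_n(x)=\hat V\,\frac{\hat w(x)^{-2}}{n^{-1}\sum_{t=1}^n\hat w(x_t)^{-2}}. \tag{4}$$

## 3 Theoretical results

Let $\mathcal H^\beta(R)$ consist of the functions on $[0,1]$ whose derivatives of orders $0,\dots,p=\lceil\beta\rceil-1$ are bounded by $R$, and whose $p$th derivative is $(\beta-p)$-Hölder with constant $R$. Let $\alpha(j)$ be the supremum of $|P(E\cap E')-P(E)P(E')|$ over $E\in\sigma(\varepsilon_t,t\le0)$ and $E'\in\sigma(\varepsilon_t,t\ge j)$. We use the following assumptions.

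**B1** $m\in\mathcal H^\gamma(R)$, $v\in\mathcal H^\beta(R)$ and $v\ge1/R$, where $\gamma,\beta>0$ and $R>1$.

**B2** $\{\varepsilon_t\}$ is strictly stationary, with $E\varepsilon_t=0$, $E\varepsilon_t^2=1$ and $E|\varepsilon_t|^q\le M$. Here $q>2$, and $M$ exceeds the $q$th absolute moment of $N(0,1)$.

**B3** $\alpha(j)\le Aj^{-a}$ for all $j\ge1$, where $a,A>0$.

**B4** $b=a(1-2/q)>1$.

**Remark 3.1** *B4 is the classical condition that makes the autocovariances summable. Under polynomial mixing, the moment and summability requirements in A5 and A6 of [16] read $q>4$ and $a(1-4/q)>1$. This is equivalent to $\kappa>1/2$ and is strictly stronger than B4.*

Fix $x\in[0,1]$. For an estimator $\tilde v$, let $\mathcal R_n(\tilde v)$ be the supremum of $E|\tilde v-v(x)|$ over all models (1) satisfying B1–B3. Statements are for sufficiently large $n$. The constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $(\gamma,\beta,R,q,M,a,A)$ and on $\chi$.

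**Theorem 3.1** *Every estimator satisfies $\mathcal R_n(\tilde v)\gtrsim r_n$.*

**Theorem 3.2** *If B4 holds, the estimator (4) satisfies $\mathcal R_n(\hat v_n)\lesssim r_n$.*

**Corollary 3.1** *Under B4, the minimax risk is of exact order $r_n$. The rate $n^{-\beta/(2\beta+1)}$ is attainable if and only if*

$$\frac{(a+1)q}{a(q-2)}\le2+\frac1\beta\qquad\text{and}\qquad\frac1{2\gamma}+\frac1{a+1}\le2+\frac1\beta. \tag{5}$$

Call an estimator *quadratic* if it has the form $\Gamma_0+\sum_t\Gamma_tY_t+\sum_{t,u}\Gamma_{tu}Y_tY_u$ with nonrandom coefficients. Both estimators of [16] have this form for any deterministic bandwidths, before negative values are replaced by zero.

**Theorem 3.3** *Every quadratic estimator satisfies*

$$\mathcal R_n(\tilde v)\gtrsim n^{-\beta\kappa/(\beta+\kappa)}.$$

*If $\gamma\le1$, it also satisfies*

$$\mathcal R_n(\tilde v)\gtrsim n^{-2\gamma b/(2\gamma+b)}.$$

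Theorems 3.1 and 3.3 do not need B4.

**Remark 3.2** *A quadratic estimator can attain $n^{-\beta/(2\beta+1)}$ uniformly only if $\kappa\ge1/2$. In this sense the condition of [16] is sharp for its estimators, apart from the boundary case. Under B4 and the second inequality in (5), the problem itself needs only $\kappa\ge\beta/(2\beta+1)$. Comparing exponents under B4 shows that every quadratic estimator loses a power of $n$ whenever $\kappa<1/2$ or $1/(2\gamma)+1/b>2+1/\beta$.*

**Remark 3.3** *With the usual bandwidths, A8 of [16] amounts to $1/(2\gamma)+1<2+1/\beta$. By (5), the summand 1 can be lowered to $1/(a+1)$ and no further. The reason is as follows. A smooth component of variance $\delta^2$ and duration $k$, added to Gaussian white noise, contributes only $O(\delta^2k)$ to the mixing coefficients. Variance of order $k^{-a-1}$ can thus be moved between the errors and the mean. Autocovariances as large as $k^{-b}$ are also possible, and they defeat quadratic estimators. They do not defeat (3), which treats rare large excursions separately.*

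**Remark 3.4** *The estimator (4) is tuned to the parameters of the class. We do not treat adaptation to these parameters, or limit distributions. When $b\le1$, we prove only the lower bounds.*

## 4 Examples

Take $\beta=2$, the usual setting for local linear fitting. Table 1 lists the exponent $e$ of the rate $n^{-e}$. The last column is the ceiling for quadratic estimators given by Theorems 3.1 and 3.3. B4 holds in every row.

Table 1: Rate exponents for $\beta=2$.

| $q$ | $a$ | $\gamma$ | $\kappa$ | Minimax exponent | Quadratic estimators, at most |
|---|---|---|---|---|---|
| 8 | 4 | 2 | 3/5 | 2/5 | 2/5 |
| 4 | 4 | 2 | 2/5 | 2/5 | 1/3 |
| 7/2 | 14 | 2 | 2/5 | 2/5 | 1/3 |
| 3 | 5 | 2 | 5/18 | 5/18 | 10/41 |
| 8 | 4 | 1/5 | 3/5 | 10/27 | 6/17 |

The first row lies in the range of [16]. In the next two rows the rate $n^{-2/5}$ survives, although the class contains errors whose squares have no finite long-run variance. In the fourth row the tails determine the rate. In the last row, independent errors would still allow $n^{-2/5}$ by [18], so the loss comes from the interaction of dependence with the unknown mean.

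For a smooth mean and $a$ large enough, the rate $n^{-2/5}$ is attainable for each $q>10/3$. For $q\le10/3$ it is not attainable for any $a$.

## A Appendix: Proofs

### A.1 The lower bound

Let $z_t$ be standard normal, $\xi_j$ Bernoulli with parameter $\pi$, and $\sigma_j$ uniform signs, all independent. For an integer $k\ge2$ and a small constant $c>0$, take

$$\pi=ck^{-a-1},\quad \varrho=k^{a/q},\quad K_t=\sum_{j=t-k+1}^t\xi_j,\quad \zeta(y)=(1-|2y/k-1|)_+ .$$

Independently, let $\Pi^+$ and $\Pi^-$ be independent random subsets of $\mathbb Z$, each containing every site independently with probability $1/k$. For real $y$, put

$$U(y)=\{1-\operatorname{dist}(y,\Pi^+)/k\}_+-\{1-\operatorname{dist}(y,\Pi^-)/k\}_+ .$$

With $\delta=ck^{-(a+1)/2}$, define

$$X^{(1)}_t=z_t(1+\varrho^2K_t)^{1/2},\qquad X^{(2)}_t=z_t+\varrho\sum_j\xi_j\sigma_j\zeta(t-j),\qquad X^{(3)}_t=z_t+\delta U(t).$$

**Proposition A.1** *For all sufficiently small $c$ and all $k\ge2$, each of these processes has variance in $[1,R]$ and, after division by its standard deviation, satisfies B2 and B3.*

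Thus $Y_t=X_t^{(i)}$ is an admissible model, with $m=0$ and constant $v$.

**Proof.** The processes are stationary and symmetric, with variance at least one. The variable $K_0$ is binomial with mean $k\pi\le1$, so $EK_0^q\lesssim k\pi=c\varrho^{-q}$. Hence $\|X_0^{(i)}-z_0\|_q\lesssim c^{1/q}$ for $i=1,2,3$. This gives the variance and moment bounds.

Let $E$ be an event of the process up to time 0, and $E'$ an event from time $l\ge1$ onwards.

For $X^{(1)}$ and $X^{(2)}$, the two events are independent if $l\ge k$. Otherwise they are conditionally independent given $\xi_j\sigma_j$, $l-k<j\le0$. These variables all vanish with probability at least $1-k\pi$, so each conditional probability has variance at most $k\pi$. It follows that $\alpha(l)\le k\pi=ck^{-a}\le Al^{-a}$.

For $X^{(3)}$, the events are conditionally independent given $\Pi^\pm$. The variable $F=P(E\mid\Pi^\pm)$ depends only on sites below $k$, and $F'=P(E'\mid\Pi^\pm)$ only on sites above $l-k$. So $\alpha(l)=0$ for $l\ge2k$.

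For $l<2k$, the shared sites lie in $(-k,k)$. Changing their status alters at most $4k$ of the values $U(t)$, each by at most 2. The conditional Gaussian mean therefore moves by at most $4\delta\sqrt k$ in $\ell^2$, and $F$ and $F'$ change by at most $2\delta\sqrt k$. Given the shared sites, $F$ and $F'$ are independent, and their conditional expectations range over intervals of length at most $2\delta\sqrt k$. Hence

$$\alpha(l)\le\delta^2k=c^2k^{-a}\le Al^{-a}.\qquad\blacksquare$$

**Proof of Theorem 3.1.** Let $P_0$ and $P_1$ be laws of the sample in admissible models, possibly mixed over $m$, with target values $v_0$ and $v_1$. The triangle inequality gives

$$2\mathcal R_n(\tilde v)\ge|v_1-v_0|\{1-\mathrm{TV}(P_0,P_1)\}.$$

*First term.* Take independent normal errors and $m=0$. Compare $v\equiv1$ with $v=1+ch^\beta\chi\{(\cdot-x)/h\}$, where $h=n^{-1/(2\beta+1)}$. The Kullback–Leibler divergence is $O(c^2nh^{2\beta+1})=O(c^2)$, and the separation is $ch^\beta$.

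*Second term.* Take $k=\lceil n^{1/(a+1)}\rceil$, and compare $Y_t=z_t$ with $Y_t=X_t^{(1)}$. The samples coincide unless $\xi_j=1$ for some $1-k<j\le n$. This has probability at most $2n\pi\le2c$. The separation is $\varrho^2k\pi=ck^{-b}\asymp n^{-\kappa}$.

*Third term.* For $\gamma>1/2$ this term is smaller than $n^{-1/2}$, and hence than the first. So assume $\gamma\le1/2$. Take $k=\lceil n^{2\gamma/(2\gamma+a+1)}\rceil$, so that $\delta\le c(k/n)^\gamma$. The random function $m(y)=\delta U(ny)$ always lies in $\mathcal H^\gamma(R)$, since $|m|\le\delta$ and

$$|m(y)-m(y')|\le2\delta\min(1,n|y-y'|/k)\le2c|y-y'|^\gamma .$$

The model with this mean, $v\equiv1$ and errors $z_t$ produces exactly the law of $Y_t=X_t^{(3)}$. The separation is $\delta^2EU(0)^2$. With probability bounded away from zero, $\Pi^+$ has a point within $k/2$ of the origin and $\Pi^-$ has none within $k$. So $EU(0)^2\gtrsim1$, and the separation is of order $k^{-a-1}$, as required. $\blacksquare$

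### A.2 The upper bound

Assume B4, so that $a>1$. We may assume $\gamma\le1/2$: replacing a larger $\gamma$ by $1/2$ enlarges the class and leaves $r$ unchanged. From (2),

$$n^{-1}\le\min\{r^{2+1/\beta},\ r^{1/\kappa},\ r^{1/(2\gamma)+1/(a+1)}\}. \tag{6}$$

With $\eta=\min(\beta,1/\beta)$, the first of these inequalities gives

$$|s(x_t)-s(x_u)|\lesssim(nr)^{-\min(\beta,1)}\le r^{1+\eta}\qquad\text{if } |t-u|\lesssim1/r. \tag{7}$$

Write $Q_X(u)=\inf\{y\ge0:P(|X|>y)\le u\}$. We use three published inequalities.

**(I1)** (Rio [14], Theorem 1.1.) If $X$ depends on the errors up to time $t$, and $X'$ on those from time $t+j$ onwards, then
$$|\operatorname{Cov}(X,X')|\le4\int_0^{\alpha(j)}Q_XQ_{X'}.$$
In particular, $|E\varepsilon_0\varepsilon_j|\lesssim j^{-b}$.

**(I2)** (Volkonskii and Rozanov [17].) Let $X_1,\dots,X_d$ be complex variables of modulus at most one, depending on successive intervals of errors at distances at least $j$. Then
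$$\Big|E\prod X_i-\prod EX_i\Big|\le16(d-1)\alpha(j).$$

**(I3)** (Rio [14], Theorem 2.1.) A bounded, centered, stationary sequence $e_t$ satisfying B3 obeys

$$E(e_1+\dots+e_k)^4\lesssim\Big(k\sum_{j\in\mathbb Z}|Ee_0e_j|\Big)^2+k\int_0^1\min(u^{-1/a},k)^3Q_{e_0}(u)^4\,du .$$

**Proposition A.2** *There is a number $u^*\asymp1$, depending only on the error law, such that $u^*/s(y)\in\mathcal W$ and $E|\hat w(y)-u^*/s(y)|\lesssim r$ for all $y\in[0,1]$.*

**Proof.** Let $d_t=\varepsilon_{t+1}-\varepsilon_t$. By (I1) there is a fixed $j$ with $|E\varepsilon_0\varepsilon_j|\le1/2$. Then $1\le E(\varepsilon_j-\varepsilon_0)^2\le j^2Ed_0^2$. Since also $E|d_0|^q\le2^qM$, there is $c_1\in(0,1)$, depending only on the class, such that

$$P(c_1\le|d_0|\le1/c_1)\ge c_1 .$$

Put $G(u)=E\psi(ud_0)$. On each compact subinterval of $(0,\infty)$, $G'$ is bounded away from zero uniformly over the class. Every derivative of $G$ is also uniformly bounded there, because $z^j\psi^{(j)}(z)$ is bounded. Moreover, $G(u)\le4u^2$ and $G(1/c_1)>c_1/2$. Set

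$$c_0=c_1/2,\qquad \mathcal W=\big[\tfrac12\sqrt{c_0/R},\ \sqrt R/c_1\big].$$

The equation $G(u^*)=c_0$ has a unique solution, and $u^*/s(y)\in\mathcal W$. By the definition of $\hat w$,

$$|\hat w(y)-u^*/s(y)|\lesssim|G\{\hat w(y)s(y)\}-c_0|\le2\sup_{w\in\mathcal W}|\hat g(y,w)-G\{ws(y)\}|. \tag{8}$$

Let $N=nh$. On their window, the weights equal $N^{-1}$ times a polynomial in $(x_t-y)/h$ with bounded coefficients. Both their maximum modulus and their total variation are therefore $O(N^{-1})$.

The variables $\psi\{w(Y_{t+1}-Y_t)\}$ and their derivatives in $w$ are uniformly bounded on $\mathcal W$. By (I1) and $a>1$, both $\hat g(y,w)$ and $\partial_w\hat g(y,w)$ have variance $O(N^{-1})$. Integrating the derivative over $\mathcal W$ gives

$$E\sup_w|\hat g-E\hat g|\lesssim N^{-1/2}\le r.$$

For the bias, put $\mu_t=m(x_{t+1})-m(x_t)$ and $G_1(u)=E\psi'(ud_0)$. The function $G_1$ is bounded and Lipschitz. Taylor's formula, (7) and $\mu_t^2\lesssim n^{-2\gamma}\le r$ give

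$$E\psi\{w(Y_{t+1}-Y_t)\}=G\{ws(x_t)\}+w\mu_tG_1\{ws(x_t)\}+O(r).$$

The function $G\{ws(\cdot)\}$ has bounded $\beta$-Hölder norm. So the weighted sum of the first terms is $G\{ws(y)\}+O(h^\beta)$.

In the second terms, freeze $G_1\{ws(x_t)\}$ on consecutive runs of $\lceil1/r\rceil$ indices. By (7), this costs $O(r)$. The product of $W_t(y)$ and the frozen sequence has total variation $O\{N^{-1}(1+Nr)\}=O(r)$. Since $m$ is bounded, summation by parts shows that the weighted sum of the second terms is $O(r)$.

These bounds are uniform in $w$, and (8) completes the proof. $\blacksquare$

**Proposition A.3** *$E|\hat V-V|\lesssim r$.*

**Proof.** We have $k^{-a-1}\le r$ and, by (6), $(k/n)^{2\gamma}\lesssim r$. Also $I\lesssim\log n$ and $2^I\asymp\tau\sqrt k$. The largest lag satisfies

$$kl_I\lesssim r^{-(2-2/q)/(a+1)-2/q}\le r^{-1}, \tag{9}$$

where the last step uses $b\ge1$. In particular, $Jk=n\{1+O(r)\}$.

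Each $\phi_i$ is of the form $\lambda_i^2\phi(\cdot/\lambda_i)$, where $\phi$ is one of two fixed even $C^\infty$ functions of compact support. Hence

$$|\phi_i|\lesssim\lambda_i^2,\qquad|\phi_i'(y)|\lesssim\min(|y|,\lambda_i),\qquad|\phi_i''|\lesssim1,\qquad\int|\hat\phi_i|\lesssim\lambda_i^2, \tag{10}$$

where $\hat\phi_i$ is the Fourier transform. For $i\ge1$, $\phi_i$ vanishes on $[-\lambda_i/2,\lambda_i/2]$.

*Step 1: two replacements.* Let

$$e_t=\varepsilon_t1\{|\varepsilon_t|\le\tau\}-E\varepsilon_t1\{|\varepsilon_t|\le\tau\}.$$

This sequence is stationary, centered and satisfies B3, with $|e_t|\le2\tau$ and $\|e_t\|_q\lesssim1$. As $\tau^{2-q}=r$,

$$\tau E|\varepsilon_t-e_t|+E(\varepsilon_t-e_t)^2+|Ee_t^2-1|\lesssim r. \tag{11}$$

Replace $\varepsilon_t$ by $e_t$ in (1). By (10), (11) and $\sum_i\lambda_i\lesssim\tau$, the sum over $i$ in (3) changes by $O(r)$ in $L^1$. The new responses are $O(\tau)$. So the change in $S_j$ is at most a constant times the block average of $\tau|\varepsilon_t-e_t|+(\varepsilon_t-e_t)^2$, which is also $O(r)$ in $L^1$.

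Next, in the $j$th summand of (3), replace every $s(x_t)$ by $s_j=s(x_{jk})$. By (7), (9), (10) and the Cauchy–Schwarz inequality, each of its $I+2$ terms changes by $O(r^{1+\eta})$ in $L^1$. The total change is $O(r)$.

It therefore suffices to study

$$\tilde V=\frac1J\sum_{j=1}^J\Big(\tilde S_j+\frac12\sum_{i=0}^IF_{ij}\Big),\qquad F_{ij}=\phi_i\{s_j(\bar e_j-\bar e_{j+l_i})+\mu_{ij}\}.$$

Here bars denote block means, $\mu_{ij}=\bar m_j-\bar m_{j+l_i}$, and $\tilde S_j$ is the block variance of $m(x_t)+s_je_t$. Note also that $J^{-1}\sum_js_j^2=V+O(r)$, by (7) and (9).

*Step 2: moment bounds.* By (I1) and B4, the autocovariances of $e_t$ have a bounded absolute sum. Thus $E\bar e_1^2\lesssim1/k$. The quantile functions of $e_t$ and $\bar e_j$ are at most a constant times $Q(u)=\min(\tau,u^{-1/q})$. Put

$$\Lambda=\int_0^1u^{-1/a}Q^4,\qquad\Lambda'=\int_0^1\min(u^{-1/a},k)\,Q^4,\qquad\nu=4-q+q/a.$$

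Then $1\le\Lambda'\le\Lambda$, and (I3) gives $kE\bar e_1^4\lesssim\Lambda'$. We claim that

$$\tau^\nu+\Lambda+\Lambda'\log^2n\lesssim nr^2. \tag{12}$$

By (6), $\tau^\nu=r^{2-1/\kappa}\le nr^2$. If $\nu\le0$, then $\Lambda\lesssim\log n$, while $nr^2\ge n^{1/(2\beta+1)}$.

If $\nu>0$, then $\Lambda\lesssim\tau^\nu$. For a sufficiently small fixed $\epsilon>0$, we also have

$$\Lambda'\le k^\epsilon\int_0^1u^{-(1-\epsilon)/a}Q^4\lesssim(k\tau^{-q/a})^\epsilon\,\tau^\nu .$$

Here $k\tau^{-q/a}\asymp r^{1/b-1/(a+1)}$ is a negative power of $n$, since $b<a+1$. This proves (12).

*Step 3: the within-block terms.* Expand

$$\tilde S_j=\frac{s_j^2}k\sum_{t\in B_j}e_t^2-s_j^2\bar e_j^2+\frac{2s_j}k\sum_{t\in B_j}\{m(x_t)-\bar m_j\}e_t+\frac1k\sum_{t\in B_j}\{m(x_t)-\bar m_j\}^2 .$$

The last term is $O\{(k/n)^{2\gamma}\}=O(r)$. The average over $j$ of the third term is centered and has variance $O(r/n)$. By (I1), the average of the first has variance $O(\Lambda/n)$. The average of the second has variance at most a constant times

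$$\frac kn\Big\{E\bar e_1^4+\sum_{g\ge1}\int_0^{\alpha(gk)}Q^4\Big\}\lesssim\frac{\Lambda'+\Lambda}n .$$

By (11) and (12),

$$E\Big|\frac1J\sum_j\tilde S_j-(1-E\bar e_1^2)\frac1J\sum_js_j^2\Big|\lesssim r. \tag{13}$$

*Step 4: the mean of the between-block terms.* Since $\gamma\le1/2$,

$$\mu_{ij}^2\lesssim(kl_i/n)^{2\gamma}\lesssim r2^{\vartheta i}.$$

As $\vartheta<2$ and $rk\to0$, we have $|\mu_{ij}|\le\lambda_i/4$ for all $i$ and $j$.

Let $D$ be the difference of two independent copies of $\bar e_1$. Write $\phi_i$ as a Fourier integral and apply (I2) to the two exponential factors. Since $a\vartheta=2b$, this gives

$$|EF_{ij}-E\phi_i(s_jD+\mu_{ij})|\lesssim\lambda_i^2\{(l_i-1)k\}^{-a}\le r\,2^{-2(b-1)i}. \tag{14}$$

The variable $D$ is symmetric and $\phi_i$ is even, so $E\phi_i'(s_jD)=0$. For $i\ge1$, the second-order Taylor remainder vanishes unless $s_j|D|\ge\lambda_i/4$. By Chebyshev's inequality, this event has probability $O\{1/(k\lambda_i^2)\}=O(4^{-i})$. Thus, for every $i\ge0$,

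$$|E\phi_i(s_jD+\mu_{ij})-E\phi_i(s_jD)|\lesssim\mu_{ij}^24^{-i}\lesssim r\,2^{-4i/q}. \tag{15}$$

The bounds (14) and (15) sum over $i$ to $O(r)$. Finally, $\sum_i\phi_i(y)=y^2\chi(y/\lambda_I)$ and $E|D|^q\lesssim1$. Therefore

$$\frac12\sum_iEF_{ij}=\frac12s_j^2ED^2+O(\tau^{2-q})+O(r)=s_j^2E\bar e_1^2+O(r). \tag{16}$$

*Step 5: the variance of the between-block terms.* Let $P_0=1$, and for $i\ge1$ let $P_i=P\{|\bar e_1|\ge\lambda_i/(8\sqrt R)\}$. Then $P(F_{ij}\ne0)\le2P_i$, and Markov's inequality gives

$$k\lambda_i^4P_i\lesssim\Lambda',\qquad P_i\lesssim\min(1,\lambda_i^{-q}). \tag{17}$$

For $d\ge0$, put $g=\min(d,|d-l_i|)$. We always have $|\operatorname{Cov}(F_{ij},F_{i,j+d})|\lesssim\lambda_i^4P_i$. When $g\ge2$, we also have

$$|\operatorname{Cov}(F_{ij},F_{i,j+d})|\lesssim\lambda_i^4\{(g-1)k\}^{-a}.$$

For $d>l_i$ this follows directly from (I1). For $d<l_i$, the four block indices $j,\ j+d,\ j+l_i,\ j+d+l_i$ are at least $g$ apart. Represent both functions as Fourier integrals. By (I2) and (10), the expectation of the product and the product of the expectations are each within the stated bound of their common value for four independent blocks.

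Each value of $g$ arises from at most three values of $d$. Since $a>1$,

$$\sum_{g\ge1}\min\{P_i,(gk)^{-a}\}\lesssim k^{-1}P_i^{1-1/a}.$$

Consequently, by (17),

$$\operatorname{Var}\Big(\frac1J\sum_jF_{ij}\Big)\lesssim\frac{k\lambda_i^4P_i+\lambda_i^4P_i^{1-1/a}}n\lesssim\frac{\Lambda'+\min(\lambda_i^4,\lambda_i^\nu)}n .$$

The $\lambda_i$ increase geometrically and are at most $2\tau$. By (12), the sum of the standard deviations is at most a constant times

$$n^{-1/2}\big(\sqrt{\Lambda'}\log n+\tau^{\nu/2}\big)\lesssim r .$$

Together with (13), (16) and Step 1, this proves the proposition. $\blacksquare$

**Proof of Theorem 3.2.** Substituting $u^*/s(\cdot)$ for $\hat w(\cdot)$ in the fraction in (4) gives $v(x)/V$. Both functions take values in $\mathcal W$. The fraction is therefore bounded, and it differs from $v(x)/V$ by at most a constant times

$$|\hat w(x)-u^*/s(x)|+n^{-1}\sum_t|\hat w(x_t)-u^*/s(x_t)| .$$

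Propositions A.2 and A.3 now give the result. $\blacksquare$

Corollary 3.1 follows by comparing the reciprocals of the exponents in (2).

### A.3 Quadratic estimators

**Proof of Theorem 3.3.** We use the processes of Proposition A.1. Write $\mathcal R=\mathcal R_n(\tilde v)$, and note that $\mathcal R$ bounds the absolute bias in every admissible model.

*First bound.* Take

$$h=n^{-\kappa/(\beta+\kappa)},\qquad N=nh,\qquad k=\lceil N^{1/(a+1)}\rceil .$$

Then $k\le N$, $\pi\le c/N$ and $k^{-b}\asymp h^\beta$. Define

$$\tilde\chi(y)=\frac1k\sum_{i=0}^{k-1}\chi\Big(\frac{y-x-i/n}h\Big),\qquad\Sigma=\sum_t\Gamma_{tt}\,\tilde\chi(x_t).$$

We have $\tilde\chi(x)=1$. With independent normal errors and $m=0$, compare the biases at $v\equiv1$ and at $v=1+ch^\beta\tilde\chi$. This gives $2\mathcal R\ge ch^\beta|\Sigma-1|$, which is enough if $\Sigma<1/2$.

Suppose that $\Sigma\ge1/2$. For $j\in\mathbb Z$, let $\Theta_j=\sum_{t=j}^{j+k-1}\Gamma_{tt}$, with $\Gamma_{tt}=0$ outside $1\le t\le n$. Then

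$$k\Sigma=\sum_j\Theta_j\,\chi\{(j/n-x)/h\}.$$

The set $\mathcal J=\{j:|j/n-x|\le2h,\ \Theta_j>0\}$ therefore satisfies $\sum_{j\in\mathcal J}\Theta_j\ge k/2$, and it has at most $5N$ elements.

In the model $Y_t=X_t^{(1)}$, the responses are independent and centered given $\xi$. Hence

$$E(\tilde v\mid\xi)=\text{constant}+\varrho^2\sum_j\xi_j\Theta_j .$$

The event $\Omega=\{\xi_j=0\text{ for all }j\in\mathcal J\}$ has probability at least $1/2$ when $c\le1/10$. It follows that

$$3\mathcal R\ge E\tilde v-E(\tilde v\mid\Omega)=\varrho^2\pi\sum_{j\in\mathcal J}\Theta_j\ge\tfrac12ck^{-b}\gtrsim h^\beta .$$

*Second bound.* Let $\gamma\le1$, $k=\lceil n^{2\gamma/(2\gamma+b)}\rceil$ and $\delta_1^2=ck^{-b}$. Then $\delta_1\le\sqrt c\,(k/n)^\gamma$. Let $T$ be uniform on $\{0,\dots,k-1\}$ and independent of all other variables, and put

$$m(y)=\delta_1\sum_j\sigma_j\,\zeta(ny-jk-T).$$

The triangles do not overlap. So $m$ is bounded by $\delta_1$ and has Lipschitz constant $2\delta_1n/k$, and it lies in $\mathcal H^\gamma(R)$ for small $c$.

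Compare the mixture $Y_t=m(x_t)+z_t$, in which $v\equiv1$, with the model $Y_t=X_t^{(2)}$. Since $\varrho^2\pi=\delta_1^2/k$, both have $EY_t=0$ and

$$EY_tY_u=1\{t=u\}+\frac{\delta_1^2}k\sum_j\zeta(t-j)\zeta(u-j).$$

A quadratic estimator therefore has the same expectation under both. The target values differ by $\delta_1^2k^{-1}\sum_j\zeta(j)^2\asymp k^{-b}$. Hence $\mathcal R\gtrsim k^{-b}\asymp n^{-2\gamma b/(2\gamma+b)}$. $\blacksquare$
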